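# Covariate Selection Is Not Cycle-Agnostic in Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven covariate selection finds a valid adjustment set and then, often, prunes it to a minimal one. The local rules for finding such a set were recently shown to remain correct when the covariates form feedback loops. We ask whether the cost of selection is also unaffected by feedback, and show that it is not. The two standard semantics for cycles each make a different stage exponentially harder. Under $\sigma$-separation, in bounded-degree graphs with $p$ covariates, $\ell$ latent variables and feedback components of size $s$, the search takes $O(p)+2^{\Theta(\ell s)}$ independence tests. With two latent variables, this is linear without cycles and exponential with them. Pruning stays quadratic. In linear models, the loops do not enter the exponent of the search, but pruning becomes NP-hard under randomized reductions. This holds given the exact covariance matrix, under strong faithfulness, with two latent variables and weak feedback.

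## 1 Introduction

To estimate a causal effect by adjustment, one has to decide which covariates to adjust for. When the causal graph is unknown, this decision has two stages. In the *search* stage, one looks for a set whose validity is certified by conditional independence (CI) tests [1, 2]. In the *pruning* stage, one reduces a valid set until no proper subset is valid [3, 4, 5]. In acyclic models, the search is cheap if the graph is sparse and has few latent variables, and pruning is always cheap.

Garcez Vicente, van Seeventer and Salehkaleybar [6] proved that the local search of [2] remains sound and complete in cyclic models under $\sigma$-faithfulness. In this sense the method is cycle-agnostic. Their experiments, however, use more CI tests on cyclic graphs than on acyclic ones. This raises the question studied here: **does feedback make covariate selection harder for every algorithm?**

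To see what can change, consider a treatment $X$, an outcome $Y$, latent variables $L,L'$, and two covariates that influence each other:
$$X\leftarrow L\to A\rightleftarrows B\leftarrow L'\to Y,\qquad X\to Y .$$
In a linear model, $\emptyset$ and $\{A,B\}$ are valid adjustment sets, while $\{A\}$ and $\{B\}$ are not. This is the classical two-cycle independence pattern of Spirtes [7], read as a statement about adjustment. Both covariates are unnecessary, but no procedure that removes one covariate at a time can find this out.

Our main contributions are:

(i) under $\sigma$-separation, we determine the number of tests needed for the search in bounded-degree graphs, up to a constant in the exponent (Theorem 6.1);

(ii) we give nearly matching upper and lower bounds for pruning under linear feedback (Theorem 6.3);

(iii) we prove that pruning under linear feedback is NP-hard under randomized reductions, even for algorithms that see the whole distribution (Theorem 6.4).

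The table summarizes the numbers of tests.

| Task | Acyclic | Cyclic, $\sigma$-separation | Cyclic, linear |
|---|---|---|---|
| Search (bounded degree) | $O(p)+2^{\Theta(\ell)}$ | $O(p)+2^{\Theta(\ell s)}$ | $O(p)+2^{\Theta(\ell)}$ |
| Pruning $m$ covariates | $O(m^2)$ | $O(m^2)$ | $m^{\Theta(s)}$ for fixed $s\ge2$ |

## 2 Preliminaries and problem formulation

We use the setting of [6]. A structural causal model (SCM) is *simple* if each subsystem of its equations is uniquely solvable [8]. Its directed graph $G$ may have cycles, but has no self-loops. The nodes are a treatment $X$, an outcome $Y$, $p$ observed covariates, and some latent variables. We make the pre-treatment assumption: $Y$ has no child, and $X$ has no child other than $Y$. Let $G^-$ be $G$ without the edge $X\to Y$. The set $\mathrm{An}(\mathbf S)$ of ancestors of $\mathbf S$ includes $\mathbf S$. We abbreviate strongly connected component to SCC.

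Two nodes are *d-connected* given $\mathbf Z$ if they are joined by an *open walk*, that is, a walk whose colliders lie in $\mathbf Z$ and whose non-colliders lie outside $\mathbf Z$. Otherwise they are d-separated. This agrees with the usual definition by paths [9]. We recall $\sigma$-separation in Section 4.

In a simple SCM, $\sigma$-separation implies conditional independence [8, 9]. In a simple linear Gaussian SCM, d-separation already does [7, 10]. There are therefore two regimes:

- In the **$\sigma$-regime**, CI tests are answered by $\sigma$-separation. This is the assumption behind the theorems of [6].
- In the **d-regime**, CI tests are answered by d-separation. This describes faithful linear models, and linear models make up half of the experiments of [6].

The regimes coincide on acyclic graphs. We write $\perp$ for separation in the regime at hand. A set $\mathbf Z$ of covariates is *valid* if $X\perp Y\mid\mathbf Z$ in $G^-$, that is, if it blocks all backdoor paths. A valid set is *minimal* if no proper subset is valid. The Markov blanket $\mathrm{MB}(t)$ consists of the observed nodes that are connected to $t$ given all other observed nodes.

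**Def. 2.1 (R1 [1, 2, 6]).** A covariate $W\in\mathrm{MB}(X)$ and a set $\mathbf Z\subseteq\mathrm{MB}(Y)\setminus\{X,W\}$ satisfy R1 if
$$W\not\perp Y\mid\mathbf Z\quad\text{and}\quad W\perp Y\mid \mathbf Z\cup\{X\}.$$

**Def. 2.2 (The two tasks).** *Search:* return a pair satisfying R1, or report that there is none. *Pruning:* given a valid set $\mathbf Z_0$ of size $m$, return a minimal valid subset of it.

When we count tests, an oracle answers them from the graph. Lower bounds concern the worst case over graphs, and apply to adaptive randomized algorithms that succeed with probability at least $2/3$.

Linear models offer a second kind of test. The coefficient $\beta$ of $X\to Y$ can be computed from any valid set, and replacing $Y$ by $Y-\beta X$ gives a linear SCM on $G^-$. The partial correlation $\rho(X,Y-\beta X\mid\mathbf Z)$ therefore vanishes for valid $\mathbf Z$. Under the following form of strong faithfulness [11], it provides a *validity test*, which tells whether a given set is valid.

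**Def. 2.3 ($\lambda$-faithfulness).** A linear Gaussian SCM is $\lambda$-faithful if

1. $|\rho(u,v\mid\mathbf Z)|\ge\lambda$ whenever $u,v,\mathbf Z$ are observed and $u,v$ are d-connected given $\mathbf Z$;
2. $|\rho(X,Y-\beta X\mid\mathbf Z)|\ge\lambda$ for every invalid set $\mathbf Z$ of covariates.

## 3 Related works

**Adjustment sets.** R1 is due to Entner, Hoyer and Spirtes [1]. The LSAS algorithm [2] restricts it to Markov blankets and enumerates all candidate pairs, and [6] extends its guarantees to the $\sigma$-regime. Stepwise pruning is studied in [3, 4]. Guo, Lundborg and Zhao [5, Theorem 2] prove that iterated reduction reaches a minimal set in faithful acyclic models with latent variables. The underlying graphical fact, that a non-minimal separator in an acyclic graph has a removable element, is due to Tian, Paz and Pearl [12]. Our positive result for pruning in the $\sigma$-regime is a direct transfer of these results.

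**Cyclic causal models.** We rely on the Markov properties of [7, 8, 9, 10] and on acyclification [9, 13]. Markov blankets under $\sigma$-separation are characterized in [14, 15]. The recent LoCL algorithm [15] learns the structure around a target, at a cost bounded from above in terms of blanket sizes. Our lower bound shows that the cost of the large blankets created by loops cannot be avoided.

**Complexity.** Polynomially many tests suffice to learn bounded-degree ancestral graphs [16], and sparse, fully observed cyclic graphs in the d-regime [17]. Lower bounds for acyclic graphs, exponential in the size of a clique, are proved in [18, 19]. We borrow their idea of hiding one conditioning set among many, but our graphs for the search have bounded degree. Learning Bayesian networks is NP-hard [20]. That result concerns a task that is already hard without cycles, whereas pruning becomes hard only when feedback is allowed.

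## 4 Acyclification and moralization

An *acyclification* of $G$ replaces each SCC by a complete acyclic graph, and makes each outside parent of the SCC a parent of all its nodes. Then $\sigma$-separation in $G$ is equivalent to d-separation in any acyclification [13]. The following reformulation lets us treat both regimes together.

**Def. 4.1 (Families).** In the d-regime, a *family* is a node together with its parents. In the $\sigma$-regime, it is an SCC together with its parents. The *moral graph* of a set $\mathbf S$ is the undirected graph on $\mathrm{An}(\mathbf S)$ obtained by making a clique of the family of each node, respectively each SCC, in $\mathrm{An}(\mathbf S)$.

**Lemma 4.2 (Moralization; cf. [7, 9]).** *In both regimes, $u\perp v\mid\mathbf Z$ if and only if $\mathbf Z$ meets every path from $u$ to $v$ in the moral graph of $\{u,v\}\cup\mathbf Z$.*

All proofs are deferred to the appendix. The lemma shows where the two gaps come from. In the $\sigma$-regime, a sparse loop becomes a large clique. In the d-regime, conditioning on one node of a loop brings the whole loop into the moral graph, where further conditioning can cut it.

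## 5 Adjustment sets

The first lemma is standard for acyclic graphs [1, 3]. We need it in both regimes.

**Lemma 5.1 (Certificates).** *In both regimes:*

1. *If $(W,\mathbf Z)$ satisfies R1, then $\mathbf Z$ is valid.*
2. *Let $\mathbf Z\cup\{c\}$ be valid, with $c\notin\mathbf Z$. Then $\mathbf Z$ is valid if and only if $c\perp X\mid\mathbf Z$ or $c\perp Y\mid\mathbf Z\cup\{X\}$.*

Single deletions can thus always be checked. The regimes differ in whether single deletions are enough.

**Lemma 5.2 (Block deletion).** *Let $\mathbf Z$ be valid but not minimal. Then $\mathbf Z\setminus\mathbf N$ is valid for some nonempty $\mathbf N\subseteq\mathbf Z$ that lies in one SCC. In the $\sigma$-regime, $\mathbf N$ can be chosen to be a singleton.*

## 6 Algorithms and lower bounds

### 6.1 Search

**Theorem 6.1 (Cost of the search).** *Fix $\Delta\ge6$, and let $\ell\ge2$, $s\ge1$ and $p\ge2\ell s+1$. Consider the graphs with $p$ covariates, at most $\ell$ latent nodes, SCCs of size at most $s$, and in- and out-degrees at most $\Delta$.*

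1. *LSAS solves the search with $O(p)+2^{O(\ell s)}$ tests in the $\sigma$-regime, and with $O(p)+2^{O(\ell)}$ tests in the d-regime.*
2. *In the $\sigma$-regime, every algorithm needs at least*
$$\frac13\binom{2s}{s}^{\lfloor\ell/2\rfloor}$$
*tests. The bound for $s=1$ also holds in the d-regime.*

So the exhaustive enumeration in LSAS is optimal up to a constant in the exponent. For $\ell=2$ and $p=4s+1$, acyclic graphs need $O(p)$ tests, whereas cyclic graphs with the same degree bound need $\Omega(2^{p/2}/\sqrt p)$.

For structure learning, the same obstruction appears even without latent variables. The polynomial bounds of [16, 17] therefore do not extend to sparse directed graphs under $\sigma$-separation.

**Proposition 6.2.** *Consider fully observed directed graphs on $4s$ nodes with in- and out-degrees at most $4$. Deciding whether any $\sigma$-separation holds takes at least $\frac13\binom{2s}{s}$ tests.*

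### 6.2 Pruning

Lemma 5.2 suggests the following procedure.

> **Algorithm 1 (Block elimination with block size $t$).** Set $\mathbf Z=\mathbf Z_0$. While there is $\mathbf N\subseteq\mathbf Z$ with $1\le|\mathbf N|\le t$ such that $\mathbf Z\setminus\mathbf N$ is valid, replace $\mathbf Z$ by $\mathbf Z\setminus\mathbf N$. Return $\mathbf Z$.

**Theorem 6.3 (Cost of pruning).**

1. *In the $\sigma$-regime, Algorithm 1 with $t=1$ solves pruning with at most $2m^2$ CI tests.*
2. *In the d-regime with SCCs of size at most $s$, Algorithm 1 with $t=s$ solves pruning with at most $m^{s+1}$ validity tests.*
3. *In the setting of part 2, every algorithm using CI tests and validity tests needs at least*
$$\frac13\sum_{j=1}^{\lfloor s/2\rfloor}\binom m{2j}$$
*tests. This holds even for graphs with at most one directed cycle and at most two latent nodes.*

For fixed even $s$, parts 2 and 3 differ by a factor $O(m)$. For $s=m$, the lower bound is $(2^{m-1}-1)/3$.

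One might hope to escape this bound by using the numerical values of the covariances. Our main result rules this out. The input now consists of a rational covariance matrix $\Sigma$ of the observed variables, the integer $1/\lambda$ in unary, and a pair $(W,\mathbf Z_0)$ satisfying R1.

**Theorem 6.4 (Hardness of pruning under linear feedback).** *Fix $\delta\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm distinguishes the following two cases.*

- *(A) $\Sigma$ comes from a $\lambda$-faithful acyclic linear Gaussian SCM without latent variables, and $\mathbf Z_0$ is minimal.*
- *(B) $\Sigma$ comes from a $\lambda$-faithful simple linear Gaussian SCM with two latent variables, and $\mathbf Z_0$ has a valid subset of size at most $m^\delta$. All cycles lie in a set of covariates on which the coefficient matrix has operator norm at most $1/m$.*

On $\lambda$-faithful acyclic models, with any number of latent variables, Theorem 6.3(1) solves pruning from the same input in polynomial time. The hardness is therefore caused by feedback. The exponent of Algorithm 1 is also of the right order.

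**Corollary 6.5.** *Assume the randomized exponential time hypothesis. There is $c>0$ such that, for all large $s$, no algorithm prunes all $\lambda$-faithful linear models with SCCs of size at most $s$ in time $O(|\mathrm{input}|^{cs})$.*

**Remark 1.** The hard instances have $\beta=1$, $\lambda=m^{-O(1)}$ and bounded condition number. Polynomially many samples therefore answer all tests correctly at once, with high probability. The obstacle is computational and not statistical.

## 7 Conclusion

The correctness of covariate selection is cycle-agnostic, but its cost is not. Under $\sigma$-separation, the loop size multiplies the exponent of the search, while pruning stays easy. Under linear feedback, the search in sparse graphs keeps the order of its acyclic exponent, while pruning passes from polynomial to NP-hard.

These are worst-case results. The lower bound for the search concerns algorithms that use only CI tests, and other features of a nonlinear distribution might allow a faster search. The NP-hard instances are dense. We do not know whether pruning from the covariance matrix stays hard when there is only one directed cycle.

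## Appendix A: Proofs

The three lower bounds on numbers of tests use one standard observation.

**Lemma A.1.** *Let $G_0,G_1,\dots,G_J$ be graphs such that no output is correct for both $G_0$ and some $G_i$ with $i\ge1$. Suppose that on each test, at most one $G_i$ disagrees with $G_0$. Then at least $J/3$ tests are needed.*

*Proof.* Run an algorithm making at most $q$ tests on $G_0$ and on a uniformly random $G_i$, with the same random bits. The runs differ with probability at most $q/J$. The output is correct for $G_0$ with probability at least $2/3$ in the first run, and at most $1/3$ in the second. Hence $q/J\ge1/3$. ∎

### A.1 Lemma 4.2

In the d-regime, this is the moralization criterion, which holds for all directed graphs [7, 9].

For the $\sigma$-regime, put $\mathbf S=\{u,v\}\cup\mathbf Z$. Let $\mathbf A$ and $\mathbf A'\subseteq\mathbf A$ be the ancestors of $\mathbf S$ in $G$ and in an acyclification. By induction from downstream, $\mathbf A'$ meets every SCC $K\subseteq\mathbf A$ and contains its outside parents. In the acyclification, the family of the last node of $K\cap\mathbf A'$ consists of $K\cap\mathbf A'$ and these outside parents. It contains the families of the earlier nodes of $K$.

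The moral graph of $\mathbf S$ in the acyclification is therefore the subgraph induced on $\mathbf A'$ by the moral graph of Def. 4.1. A node of $\mathbf A\setminus\mathbf A'$ is outside $\mathbf S$ and lies in only one of the family cliques, so any path can bypass it. ∎

### A.2 Lemma 5.1

Since $\{X\}$ and $\{Y\}$ are SCCs, acyclification preserves the pre-treatment assumption and commutes with deleting $X\to Y$. It thus suffices to treat the d-regime. Write $u\sim v$ for d-connection given $\mathbf Z$ in $G^-$, where every edge at $X$ points into $X$. Cutting and joining open walks at $X$ gives, for each covariate $c\notin\mathbf Z$:

- (a) $c\not\perp X\mid\mathbf Z$ if and only if $c\sim X$;
- (b) $c\not\perp Y\mid\mathbf Z\cup\{X\}$ if and only if $c\sim Y$, or both $c\sim X$ and $X\sim Y$;
- (c) $c\not\perp Y\mid\mathbf Z$ implies $c\sim Y$ or $c\sim X$.

*Part 1.* By (b), $W\not\sim Y$. By (c), $W\sim X$. By (b) again, $X\not\sim Y$.

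*Part 2.* We claim that $X\sim Y$ if and only if $c\sim X$ and $c\sim Y$. A walk from $X$ to $Y$ that is open given $\mathbf Z$ must visit $c$, because $\mathbf Z\cup\{c\}$ is valid. This proves one direction. Conversely, join open walks from $X$ to $c$ and from $c$ to $Y$, each visiting $c$ once. The result is open given $\mathbf Z$ or given $\mathbf Z\cup\{c\}$, and the latter is excluded.

By (a) and (b), both separations in the statement fail exactly when $c\sim X$ and at least one of $c\sim Y$ and $X\sim Y$ holds. By the claim, this is equivalent to $X\sim Y$. ∎

### A.3 Lemma 5.2

Work in $G^-$ and in the d-regime. Suppose first that $\mathbf Z\subseteq\mathrm{An}(\{X,Y\})$. Then $\{X,Y\}\cup\mathbf Z'$ has the same moral graph for all $\mathbf Z'\subseteq\mathbf Z$. If $\mathbf Z'$ is a valid proper subset and $c\in\mathbf Z\setminus\mathbf Z'$, the larger set $\mathbf Z\setminus\{c\}$ is therefore valid too.

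Otherwise, consider the SCCs that meet $\mathbf Z$ and are disjoint from $\mathrm{An}(\{X,Y\})$. Let $K$ be the last of them in a topological order, and put $\mathbf N=\mathbf Z\cap K$. No node of $K$ is an ancestor of $\{X,Y\}\cup(\mathbf Z\setminus\mathbf N)$. The moral graph of that set thus omits $\mathbf N$, and it is a subgraph of the moral graph of $\{X,Y\}\cup\mathbf Z$. A path in it that avoids $\mathbf Z\setminus\mathbf N$ also avoids $\mathbf Z$. So $\mathbf Z\setminus\mathbf N$ is valid.

In the $\sigma$-regime, apply this to an acyclification, whose SCCs are singletons. ∎

### A.4 Theorem 6.1

**Upper bound.** By Lemma 4.2, a node of $\mathrm{MB}(t)$ is joined to $t$ by a moral path with latent interior. It therefore shares a family with $t$ or with a latent node. Each node lies in at most $\Delta+1$ families. A family has at most $(\Delta+1)s$ nodes in the $\sigma$-regime, and at most $\Delta+1$ in the d-regime. Blankets thus have size at most $b=(\ell+1)(\Delta+1)^2s$, without the factor $s$ in the d-regime. Finding the two blankets takes $2(p+1)$ tests, and checking all pairs takes at most $2b\,2^b$.

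**Construction.** Let $r=\lfloor\ell/2\rfloor$. For $j=1,\dots,r$, fix disjoint sets of covariates $M_j,P_j,Q_j$ of sizes $2s,s,s$. Take one more covariate $W$. The remaining covariates are isolated, and we ignore them. Put $\mathbf M=M_1\cup\dots\cup M_r$.

Choose partitions $M_j=B_j\cup C_j$ into halves, and put $\mathbf B=B_1\cup\dots\cup B_r$. There are $\binom{2s}{s}^r$ choices. In the graph $G_{\mathbf B}$, each of $B_j,C_j,P_j,Q_j$ is a directed cycle, or a single node if $s=1$. Write $K\Rightarrow K'$ for a perfect matching directed from $K$ to $K'$. The other edges are:

- $B_j\Rightarrow C_j$, $B_j\Rightarrow P_j$ and $B_j\Rightarrow Q_j$, for $j\le r$;
- $P_j\Rightarrow Q_j$, $Q_j\Rightarrow P_{j+1}$ and $Q_j\Rightarrow Q_{j+1}$, for $j<r$;
- one edge from $P_r$ to $X$, one edge from $Q_r$ to $Y$, and $W\to X\to Y$;
- for $j\le r$, edges from a latent node $L_j$ to one node in each of $C_j,P_j,P_{j+1}$, where $P_{r+1}=\{X\}$;
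- for $j\le r$, edges from a latent node $L'_j$ to one node in each of $C_j,Q_j,Q_{j+1}$, where $Q_{r+1}=\{Y\}$.

Let $G_0$ be one such graph with an extra edge from $L_r$ into $Q_r$. All in- and out-degrees are at most $6$.

Put $M_{r+1}=\{W\}$, and say that the nodes of $M_j\cup P_j\cup Q_j$ have *level* $j$. For a test $(u,v,\mathbf Z)$, let $h$ be the largest $j$ for which $\{u,v\}\cup\mathbf Z$ meets $P_j\cup Q_j$. Set $h=0$ if there is none.

**Claim.** *In $G_0$, and in $G_{\mathbf B}$ whenever $\mathbf Z\cap\mathbf M\ne\mathbf B$, the nodes $u,v$ are connected given $\mathbf Z$ if and only if they lie in the same $M_j$ or both have level at most $h$.*

We work in the moral graph on $\mathbf A=\mathrm{An}(\{u,v\}\cup\mathbf Z)$. If $u,v\in M_j$, they are adjacent through the family of $B_j$ or of $C_j$. The set $\mathbf A$ contains no $P_j$ or $Q_j$ with $j>h$. So for $j>h$, no moral edge leaves the set formed by $M_j$ and, if $j\le r$, the nodes $L_j,L'_j$. It remains to connect $u$ and $v$ when both have level at most $h$.

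Call the families of the $P_j\subseteq\mathbf A$ the *left chain*, and those of the $Q_j\subseteq\mathbf A$ the *right chain*. Each chain is indexed by an initial segment, and consecutive families share a latent node. Say that a chain *covers* a node that lies in one of its families or is adjacent to one of its latent nodes. If one chain covers both $u$ and $v$, they are joined by a path with latent interior. We have the following:

- for $j\le r$, the family of $P_j$ contains $P_j$, $B_j$ and, if $j>1$, $Q_{j-1}$;
- for $j\le r$, the family of $Q_j$ contains $Q_j$, $B_j$ and, if $j<r$, $P_j$;
- the family of $X$ contains $W$;
- each node of $C_j\cap\mathbf A$ is adjacent to $L_j$ and to $L'_j$.

Suppose that $\mathbf A$ does not contain both $P_r$ and $Q_r$. Then $Y\notin\mathbf A$, and the sets $P_j,Q_j$ inside $\mathbf A$ are totally ordered by ancestry. By the list above, the chain of the last one covers every observed node of $\mathbf A$ of level at most $h$.

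Suppose that $\mathbf A$ contains both. Then each of $u,v$ is covered by some chain, so it suffices to join the two chains outside $\mathbf Z$. In $G_0$, they share $L_r$. In $G_{\mathbf B}$, the condition $\mathbf Z\cap\mathbf M\neq\mathbf B$ leaves two possibilities. Either a node of some $B_j$ is outside $\mathbf Z$, and it lies in both chains. Or $\mathbf Z$ meets some $C_j$, and then $L_j$ and $L'_j$ are adjacent. This proves the claim.

**Conclusion.** By the claim, $Y$ is never separated from a non-isolated observed node in $G_0$. So no pair satisfies R1 there.

In $G_{\mathbf B}$, take $\mathbf Z=\bigcup_{j\le r}(B_j\cup P_j\cup Q_j)$. The claim gives $W\in\mathrm{MB}(X)$ and $\mathbf Z\subseteq\mathrm{MB}(Y)$. The path $W\to X\to Y$ gives $W\not\perp Y\mid\mathbf Z$. The ancestors of $\{W,X,Y\}\cup\mathbf Z$ include no $C_j$. Deleting $\mathbf Z\cup\{X\}$ from their moral graph leaves $\{W,L_1,\dots,L_r\}$ and $\{Y,L'_1,\dots,L'_r\}$, with no edge between the two sets. Hence $(W,\mathbf Z)$ satisfies R1.

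A test with conditioning set $\mathbf Z'$ distinguishes $G_{\mathbf B}$ from $G_0$ only if $\mathbf B=\mathbf Z'\cap\mathbf M$, so Lemma A.1 applies. For $s=1$, all these graphs are acyclic. ∎

### A.5 Proposition 6.2

Fix disjoint sets $P,Q,M$ of sizes $s,s,2s$, and split $M$ into halves $B,C$. Make $B,C,P,Q$ directed cycles as above. Add $B\Rightarrow P$, $B\Rightarrow Q$, $B\Rightarrow C$, $P\Rightarrow C$ and $Q\Rightarrow C$. The families are $B$, $B\cup P$, $B\cup Q$, and the whole node set. By Lemma 4.2, the separations are exactly those between a node of $P$ and a node of $Q$ given a set $\mathbf Z$ with $\mathbf Z\cap M=B$. A single directed cycle on all $4s$ nodes has no separation. Apply Lemma A.1 with that cycle as $G_0$. ∎

### A.6 Theorem 6.3

By Lemma 5.2, Algorithm 1 stops only at a minimal set. It has at most $m$ rounds, each with at most $m^t$ candidates. For $t=1$, Lemma 5.1 checks a candidate with two CI tests. This proves parts 1 and 2.

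For part 3, take one further covariate $W$. For $\mathbf N\subseteq\mathbf Z_0$ of even size at most $s$, put $\mathbf B=\mathbf Z_0\setminus\mathbf N$ and define $G_{\mathbf N}$ as follows:

- $W\to X\to Y$;
- $\mathbf B$ carries a complete acyclic graph, and each node of $\mathbf B$ is a parent of each node of $\mathbf N\cup\{X,Y\}$;
- $\mathbf N$ is a directed cycle whose nodes are alternately children of latent nodes $L$ and $L'$;
- $L\to X$ and $L'\to Y$.

If a moral graph contains one node of $\mathbf N$, it contains all of them. Each is then adjacent to both $L$ and $L'$: one is its parent, and the other is a parent of its successor. It follows that no two nodes of $\mathbf Z_0\cup\{X,Y\}$ are ever separated in $G_{\mathbf N}$.

The node $W$ is isolated in moral graphs that omit $X$. In the others, its neighbors are $X$, $L$ and $\mathbf B$. The separations are therefore exactly
$$W\perp c\mid\mathbf Z\quad(\{c\}\cup\mathbf Z\subseteq\mathbf Z_0),\qquad W\perp Y\mid\mathbf Z\cup\{X\}\quad(\mathbf Z\in\{\mathbf Z_0,\mathbf B\}).$$
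The same reasoning in $G_{\mathbf N}^-$ shows that the valid sets are $\mathbf Z_0$ and $\mathbf B$, each with or without $W$.

So the only correct output is $\mathbf B$. Each test of either kind distinguishes at most one $G_{\mathbf N}$ from $G_\emptyset$. Apply Lemma A.1. ∎

### A.7 Theorem 6.4

Steps 1 to 4 build a Gaussian distribution in which removing a set of covariates causes no bias only if that set is empty or encodes a satisfying assignment. Step 5 shows that this cancellation is a d-separation in a model with feedback.

**Step 1: the source problem.** Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm decides satisfiability of 3-CNF formulas that have at most one satisfying assignment [21].

Following [22], form a graph with one vertex for each clause and each satisfying assignment to that clause's variables. Join two vertices when their assignments conflict. With $k$ clauses, every independent set has size at most $k$. Those of size $k$ correspond bijectively to the satisfying assignments of the formula.

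We thus have a graph on $[n]$, with adjacency matrix $H$, that has no independent set larger than $k$ and at most one of size $k$. Call that set $I$ if it exists. Adding an isolated vertex increases both $n$ and $k$ by one. After polynomial padding, we may therefore assume that $n\ge 2$, that $k\le n$ is odd, and that $2(n-k)\le(2n)^\delta$.

**Step 2: a penalty function.** Put $\mu=4n^2$, $\kappa=\mu+k$ and
$$F_{ij}=\mu H_{ij}-2\mu\,\mathbf 1[i=j]-2 .$$
Then $\kappa$ is odd, and every $F_{ij}$ is even and nonzero. For $S,T\subseteq[n]$, define
$$
\begin{aligned}
\Phi(S,T)&=\kappa(|S|+|T|)+\sum_{i\in S,\,j\in T}F_{ij}\\
&=\mu\Big(|S\triangle T|+\sum_{i\in S,\,j\in T}H_{ij}\Big)+k(|S|+|T|)-2|S||T| .
\end{aligned}
$$
If $S=T$ is independent, then $\Phi=2|S|(k-|S|)$. Otherwise $\Phi\ge\mu-2n^2>0$. So $\Phi$ is a nonnegative integer, and it vanishes only at $(\emptyset,\emptyset)$ and $(I,I)$.

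**Step 3: the distribution.** Let $\varepsilon=n^{-c_0}$, where $c_0$ is a large absolute integer chosen last. We write $O^*(\varepsilon^j)$ for a number, or a matrix with entries, bounded in modulus by $n^c\varepsilon^j$. Here $c$ is an absolute constant independent of $c_0$.

Let $\mathbf Z_0=(a_1,\dots,a_n,b_1,\dots,b_n)$, so that $m=2n$. Take it to be centered Gaussian with precision matrix $\mathrm{Id}-\varepsilon E$, where
$$E=\begin{pmatrix}\mathbf 1\mathbf 1^\top-\mathrm{Id}&F\\F&\mathbf 1\mathbf 1^\top-\mathrm{Id}\end{pmatrix}.$$
With $W,e_X,e_Y$ standard normal and independent of each other and of $\mathbf Z_0$, set
$$f=\varepsilon\binom{\mathbf 1}{\varepsilon\kappa\mathbf 1},\qquad g=\varepsilon\binom{\varepsilon\kappa'\mathbf 1}{\mathbf 1},$$
$$X_0=f^\top\mathbf Z_0+e_X,\qquad Y_0=g^\top\mathbf Z_0+e_Y,\qquad X=W+X_0,\qquad Y=X+Y_0 .$$
The observed variables are $W,\mathbf Z_0,X,Y$. The number $\kappa'$ is chosen as follows.

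Let $\mathbf N=a_S\cup b_T$ and $\mathbf Z=\mathbf Z_0\setminus\mathbf N$. Write $\mathrm{Cov}_{\mathbf Z}$ for covariance given $\mathbf Z$. The Neumann series gives
$$\Gamma_{\mathbf N}:=\mathrm{Cov}_{\mathbf Z}(\mathbf N)=(\mathrm{Id}-\varepsilon E_{\mathbf{NN}})^{-1}=\mathrm{Id}+\varepsilon E_{\mathbf{NN}}+O^*(\varepsilon^2).\tag{1}$$
Hence $\psi(\mathbf N):=\mathrm{Cov}_{\mathbf Z}(X_0,Y_0)=f_{\mathbf N}^\top\Gamma_{\mathbf N}\,g_{\mathbf N}$ satisfies
$$\varepsilon^{-3}\psi(\mathbf N)=\kappa'\big(|S|+O^*(\varepsilon)\big)+\kappa|T|+\sum_{i\in S,\,j\in T}F_{ij}+O^*(\varepsilon),$$
with error terms that do not involve $\kappa'$.

If $S=T$ is an independent set of size $k$, the off-diagonal block of $E_{\mathbf{NN}}$ is $-2\mu\,\mathrm{Id}-2\cdot\mathbf 1\mathbf 1^\top$. This matrix can be written down without knowing $I$, or whether $I$ exists. Choose $\kappa'$ so that $\psi$ vanishes exactly for this matrix. The equation has the form $\kappa'(k+O^*(\varepsilon))=\kappa k+O^*(\varepsilon)$, so $\kappa'=\kappa+O^*(\varepsilon)$.

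The covariance matrix $\Sigma$ is now rational and computable in polynomial time. Moreover,
$$\psi(\mathbf N)=\varepsilon^3\big(\Phi(S,T)+O^*(\varepsilon)\big),\qquad\text{and}\qquad\psi(\mathbf N)=0\ \text{ whenever }\Phi(S,T)=0.\tag{2}$$
Let $\mathcal Z$ consist of $\mathbf Z_0$ and, if $I$ exists, of $\mathbf B=\mathbf Z_0\setminus(a_I\cup b_I)$.

**Step 4: all other dependences are strong.** Put $\lambda=\varepsilon^4$. We show that every partial correlation of observed variables has modulus at least $\lambda$, except
$$\rho(W,c\mid\mathbf Z)\quad(\{c\}\cup\mathbf Z\subseteq\mathbf Z_0),\qquad\rho(W,Y\mid\mathbf Z\cup\{X\})\quad(\mathbf Z\in\mathcal Z).\tag{3}$$

Write the conditioning set as $\mathbf Z\cup\mathbf D$, with $\mathbf Z=\mathbf Z_0\setminus(a_S\cup b_T)$ and $\mathbf D\subseteq\{W,X,Y\}$. By (1), for $i\in S$ and $j\in T$,
$$
\begin{aligned}
\mathrm{Cov}_{\mathbf Z}(X_0,a_i)&=\varepsilon+O^*(\varepsilon^2),&\mathrm{Cov}_{\mathbf Z}(X_0,b_j)&=\varepsilon^2\Big(\kappa+\sum_{i'\in S}F_{i'j}\Big)+O^*(\varepsilon^3),\\
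\mathrm{Cov}_{\mathbf Z}(Y_0,b_j)&=\varepsilon+O^*(\varepsilon^2),&\mathrm{Cov}_{\mathbf Z}(Y_0,a_i)&=\varepsilon^2\Big(\kappa+\sum_{j'\in T}F_{ij'}\Big)+O^*(\varepsilon^3).
\end{aligned}\tag{4}
$$
Both brackets are odd integers, hence nonzero. Also $\mathrm{Cov}_{\mathbf Z}(W,X_0,Y_0)=\mathrm{Id}+O^*(\varepsilon^2)$. We call a quantity *ideal* when it is computed with this last matrix replaced by $\mathrm{Id}$. There are three kinds of pairs.

*Two nodes $c,c'\in\mathbf Z_0$.* By (4), conditioning on $\mathbf D$ changes their covariance by $O^*(\varepsilon^2)$. By (1), the result is $\varepsilon E_{cc'}+O^*(\varepsilon^2)$, and $E_{cc'}$ is a nonzero integer.

*A node $t\in\{W,X,Y\}$ and a node $c\in\mathbf Z_0$.* Let $\omega W+\alpha X_0+\alpha'Y_0$ be the ideal residual of $t$ on $\mathbf D$. Its coefficients come from a fixed finite list, and the true coefficients differ from them by $O^*(\varepsilon^2)$. Since $\mathrm{Cov}_{\mathbf Z}(W,c)=0$, the partial covariance is
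$$\alpha\,\mathrm{Cov}_{\mathbf Z}(X_0,c)+\alpha'\,\mathrm{Cov}_{\mathbf Z}(Y_0,c)+O^*(\varepsilon^3).$$
Suppose $\alpha=\alpha'=0$. The ideal residual is then a nonzero multiple of $W$, and it is uncorrelated with $\mathbf D$. Each of $W,X,Y$ is correlated with $W$, so $\mathbf D=\emptyset$ and $t=W$. This is the first exception in (3).

Otherwise we use (4). For $c=a_i$, the leading term is $\alpha\varepsilon$ if $\alpha\neq0$, and an odd multiple of $\alpha'\varepsilon^2$ if $\alpha=0$. For $c=b_j$, exchange $\alpha$ and $\alpha'$.

*Two nodes of $\{W,X,Y\}$.* The ideal covariances of $(W,X)$, $(W,Y)$ and $(X,Y)$ are $1,1,2$. Given the third node, they are $\frac13,0,1$. In the one vanishing case, the exact value is
$$\mathrm{Cov}(W,Y\mid\mathbf Z,X)=\mathrm{Cov}(W,Y_0\mid\mathbf Z,X)=-\frac{\psi(\mathbf N)}{\mathrm{Var}(X\mid\mathbf Z)} .$$
By (2), its leading term is $-\Phi(S,T)\varepsilon^3/2$ when $\mathbf Z\notin\mathcal Z$.

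Outside (3), each partial covariance is thus $\varepsilon^j(\theta+O^*(\varepsilon))$, where $j\le3$ and $|\theta|$ is at least a positive absolute constant. All variances are at most $4$. The bound $\lambda$ follows once $c_0$ is large.

The covariance of $X$ and $Y-X$ given $\mathbf Z$, or given $\mathbf Z\cup\{W\}$, equals $\psi(\mathbf N)$. So we also obtain
$$|\rho(X,Y-X\mid\mathbf Z)|\ge\lambda\quad\text{and}\quad|\rho(X,Y-X\mid\mathbf Z\cup\{W\})|\ge\lambda\qquad(\mathbf Z\subseteq\mathbf Z_0,\ \mathbf Z\notin\mathcal Z).\tag{5}$$

**Step 5: realization.** It now suffices to produce a linear SCM with covariance $\Sigma$ and $\beta=1$ that has two properties. The statements (3) must be d-separations, and the sets in $\mathcal Z$ must be valid, with or without $W$. Step 4 then shows that this SCM is $\lambda$-faithful and that $(W,\mathbf Z_0)$ satisfies R1.

*Suppose that $I$ does not exist.* Generate $\mathbf Z_0$ by successive regressions, and keep the equations for $X$ and $Y$. This SCM is acyclic, has no latent variables, and has both properties. By (5), $\mathbf Z_0$ is minimal. This is case (A).

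*Suppose that $I$ exists.* Put $\mathbf N=a_I\cup b_I$. Let $\tilde a,\tilde b\in\mathbb R^k$ be the residuals of $a_I,b_I$ on $\mathbf B$. Their covariance $\Gamma_{\mathbf N}$ is invariant under permuting the indices of $\tilde a$ and $\tilde b$ simultaneously. Define
$$\xi=\tilde a+\varepsilon\kappa\tilde b,\qquad\Theta=\mathrm{Cov}(\tilde b,\xi)\,\mathrm{Cov}(\tilde a,\xi)^{-1},\qquad\eta=\tilde b-\Theta\tilde a .$$
By (1), $\Theta=O^*(\varepsilon)$. So $(\xi,\eta)$ is an invertible linear image of $(\tilde a,\tilde b)$. By the choice of $\Theta$, the vectors $\xi$ and $\eta$ are independent.

Write $\mathrm{lin}(\mathbf B)$ for any linear function of $\mathbf B$. Then
$$f^\top\mathbf Z_0=\mathrm{lin}(\mathbf B)+\varepsilon\mathbf 1^\top\xi,\qquad g^\top\mathbf Z_0=\mathrm{lin}(\mathbf B)+\hat y,\qquad\hat y:=\varepsilon^2\kappa'\mathbf 1^\top\tilde a+\varepsilon\mathbf 1^\top\tilde b .$$
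By permutation invariance, the $k$ numbers $\mathrm{Cov}(\hat y,\xi_i)$ are equal. Their sum is $\psi(\mathbf N)/\varepsilon=0$. Hence all of them vanish, and $\hat y$ is a linear function of $\eta$ alone.

Split $e_X=e_1+e_2$ and $e_Y=e_3+e_4$ into independent Gaussian terms of variance $1/2$. Define the latent variables
$$L=\varepsilon\mathbf 1^\top\xi+e_1,\qquad L'=\hat y+e_3 .$$
The blocks $\mathbf B$, $W$, $(L,\xi)$, $(L',\eta)$, $e_2$ and $e_4$ are mutually independent. Successive regressions within $(L,\xi)$ and within $(L',\eta)$ give
$$\xi=\gamma L+R\xi+U,\qquad\eta=\gamma'L'+R'\eta+U' .$$
Here $R,R'$ are strictly lower triangular, and $L,L'$ and the entries of $U,U'$ are mutually independent. Both blocks have covariance $\mathrm{diag}(\frac12,\mathrm{Id})+O^*(\varepsilon)$, so $R,R'=O^*(\varepsilon)$. Substituting the definitions of $\xi$ and $\eta$ yields
$$
\begin{aligned}
a_I&=Ra_I-\varepsilon\kappa(\mathrm{Id}-R)\,b_I+\gamma L+\mathrm{lin}(\mathbf B)+U,\\
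b_I&=R'b_I+(\mathrm{Id}-R')\Theta\,a_I+\gamma'L'+\mathrm{lin}(\mathbf B)+U',\\
X&=W+L+\mathrm{lin}(\mathbf B)+e_2,\\
Y&=X+L'+\mathrm{lin}(\mathbf B)+e_4 .
\end{aligned}
$$
Take these as structural equations. Let $W,L,L'$ have no parents, and generate $\mathbf B$ by successive regressions.

The noises are independent, there are no self-loops, and every cycle lies in $\mathbf N$. The coefficient matrix on $\mathbf N$ is $O^*(\varepsilon)$, so its norm is at most $1/m$ when $c_0$ is large. Every subsystem is then block triangular with invertible diagonal blocks. The SCM is therefore simple, and its observed covariance is $\Sigma$.

It remains to check the separations. The first statement in (3) is a d-separation, because $W$ is isolated in moral graphs that omit $X$.

Now let $\mathbf Z\in\{\mathbf Z_0,\mathbf B\}$. No node of $\mathbf N$ is an ancestor of $\mathbf B\cup\{W,X,Y\}$. So in both cases, the ancestors of $\mathbf Z\cup\{W,X,Y\}$ outside $\mathbf Z$ lie in $\{W,X,L\}\cup\{Y,L'\}$. No family of $G^-$ meets both of these sets. In $G$, only the family of $Y$ does, and only through $X$. By Lemma 4.2, $\mathbf Z$ and $\mathbf Z\cup\{W\}$ are valid, and $W\perp Y\mid\mathbf Z\cup\{X\}$.

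Finally, $|\mathbf B|=2(n-k)\le m^\delta$, so this is case (B). Distinguishing (A) from (B) therefore decides whether the formula is satisfiable. ∎

### A.8 Corollary 6.5

Under the hypothesis, 3-SAT with at most one solution requires time exponential in the number of variables [23]. Sparsification [24] rewrites a formula as a disjunction of subexponentially many formulas with linearly many clauses, and each of these still has at most one solution. So there is $\tau>0$ such that the problem with $t$ clauses has no randomized algorithm running in time $O(2^{\tau t})$.

For large $s$, choose an odd $k$ with $s/4\le k\le s/2$. Divide the clauses into $k$ nearly equal groups. Repeat Step 1 with groups in place of clauses, and without padding. If some group is unsatisfiable, we are done. Otherwise $k\le n\le k\,8^{\lceil t/k\rceil}$.

Steps 2 to 5 produce an instance in time at most $n^{c_1}$, for an absolute constant $c_1$. Its SCCs have at most $2k\le s$ nodes, and $\mathbf Z_0$ is minimal exactly when the formula is unsatisfiable. For fixed $s$, a pruning algorithm as in the statement would therefore decide satisfiability in time
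$$O\big(2^{12c_1t/s}+2^{12c_1ct}\big).$$
This is a contradiction when $c<\tau/(12c_1)$ and $s>12c_1/\tau$. ∎
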